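# Reducing Optimization over the Stiefel Manifold to Unconstrained Optimization by Globally Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty function ExPen of Xiao and Liu turns optimization over the Stiefel manifold into a smooth unconstrained problem, but its stationary points can be trusted only near the manifold. We show that one extra scalar variable removes this restriction. Our penalty function, GExPen, is coercive, has a globally Lipschitz gradient, and contains no derivative of the objective. It satisfies an error bound on the whole space, so it has no spurious stationary point, exact or approximate. A product version has constants independent of the dimensions. Consequently, the oracle complexity bounds of smooth unconstrained nonconvex optimization hold over the Stiefel manifold, with unchanged algorithms and with parameters changed only by absolute factors. The one-variable construction extends to every compact manifold. We also prove that an extra variable is necessary, and that no semialgebraic model of this form is globally exact in any number of variables.

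## 1 Introduction

This paper concerns the problem
$$
\min_{X\in\mathbb R^{n\times p}} f(X)\quad\text{s.t.}\quad X^\top X=I_p, \tag{OCP}
$$
where $n\ge\max\{p,2\}$. Its feasible set is the Stiefel manifold $\mathcal S_{n,p}$, and its optimal value is $f_*$. We write $\mathcal B=\{X:\|X\|_2\le1\}$ and $E(X)=X^\top X-I_p$. The following assumption is in force throughout.

**Assumption 1.1.** The function $f$ is continuously differentiable near $\mathcal B$. On $\mathcal B$, its gradient has Frobenius norm at most $M_1$ and is $M_2$-Lipschitz. The penalty parameter $\beta>0$ satisfies $\beta\ge\max\{12M_1,M_2\}$.

### 1.1 Motivation

Most algorithms for OCP are adapted from unconstrained ones. Riemannian approaches [2] do this with retractions and transports, and each adapted method needs its own analysis; see [6] for acceleration. Parametrizing the manifold by a Euclidean space avoids that work, but can create spurious stationary points [13]. Landing methods avoid retractions, but their analyses keep the iterates in a safe region around the manifold [1, 21].

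Xiao and Liu [19] proposed to replace OCP by the unconstrained minimization of
$$
h_0(X)=f\Big(X\big(\tfrac32I_p-\tfrac12X^\top X\big)\Big)+\frac\beta4\|E(X)\|^2. \tag{ExPen}
$$
Let $\mathcal P(X)$ be the projection of $X$ onto $\mathcal S_{n,p}$. For large $\beta$, they proved [19, Lemma 3.11] that
$$
\|\nabla h_0(X)\|\ge\tfrac12\|\operatorname{grad}f(\mathcal P(X))\|+\tfrac\beta4\|E(X)\|\qquad\text{if }\|E(X)\|\le\tfrac16. \tag{1.1}
$$
Xiao, Liu and Toh [20] extended this approach to other manifolds. They asked whether unconstrained methods, together with their convergence theory, can be used directly on the constrained problem.

The first-order equivalences in these works, and in recent ones such as [12], are local. Already for $f=0$, every rank-deficient partial isometry is stationary for $h_0$. An unconstrained theorem typically promises only a point with a small gradient. To use it, one must therefore prove separately that the iterates stay near the manifold. This is easy for monotone methods with short steps, but it can fail with momentum or unbounded noise. We are led to the following question.

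*Is there a smooth penalty function, with the correct optimal value, for which a bound like (1.1) holds on the whole space?*

Earlier results suggest a negative answer. The usual conditions that exclude infeasible stationary points amount to a constraint qualification at every infeasible point [7]. Barrier terms, as in [16], give up global smoothness. Topology also intervenes: if a smooth globally Polyak–Łojasiewicz function on a Euclidean space has a compact set of minimizers, that set is a point [5].

Two earlier ideas are closest to ours. Huyer and Neumaier [11] let an extra variable control the penalty weight. A monotone weight easily excludes *exact* infeasible stationary points, but not approximate ones. For example, $(2+\tanh t)\|E(X)\|^2$ has only feasible stationary points, yet its gradient at $X=0$ tends to zero as $t\to-\infty$. Hollender and Zampetakis [10] use a periodic function on the plane to reduce the search for KKT points on a box to an unconstrained search. Their reduction passes through the class PLS and is not designed to preserve rates in $1/\varepsilon$.

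### 1.2 Contributions

**A globally exact penalty function.** We construct explicit smooth maps $\mathcal A$ and $P$, independent of $f$, and consider
$$
\min_{X\in\mathbb R^{n\times p},\ t\in\mathbb R}\ h(X,t):=f(\mathcal A(X))+\beta P(X,t). \tag{GExPen}
$$
The function $h$ is coercive, has minimum $f_*$, and has an $O(\sqrt p\,\beta)$-Lipschitz gradient. Theorem 3.1 shows that, for **all** $(X,t)$,
$$
\|\nabla h(X,t)\|\ge\tfrac12\|\operatorname{grad}f(\mathcal P(X))\|+\tfrac\beta4\min\{1,\|E(X)\|\}. \tag{1.2}
$$
Near its stationary points, $h$ is ExPen plus a function of $t$. The construction works for every compact manifold, with no condition on the constraints away from the feasible set (Theorem 3.5). It also globalizes other locally exact penalty functions (Proposition 3.6).

**A reduction with absolute constants.** A product of copies of GExPen removes the factor $\sqrt p$ (Theorem 3.3). Both models also preserve approximate second-order stationarity (Theorem 3.4). Hence accelerated, high-order and stochastic complexity bounds pass to OCP without any analysis of the iterates (Theorem 4.1).

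**Two obstructions.** No smooth penalty function in $X$ alone has these properties (Proposition 3.7). Neither does any semialgebraic model of the above form, in any number of variables (Theorem 3.8). GExPen escapes the second obstruction by oscillating in $t$.

The oscillation was suggested by the use of a circle direction to cancel topological obstructions, as in Mather's mapping torus argument [17] and Asimov's round handles [3]. The product construction discretizes the parallel transport map studied by Terng and Thorbergsson [18]. Our proofs use no result from these three papers.

### 1.3 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and also the induced norm of a $j$-th derivative $\mathrm D^j$. The spectral norm is $\|\cdot\|_2$. We write $C$ for absolute constants and $C_k$ for constants depending only on $k$. The symmetric and skew-symmetric parts of a matrix $M$ are $\Phi(M)$ and $\operatorname{skew}(M)$.

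For any economic SVD $X=U\Sigma V^\top$, we set $\mathcal P(X)=UV^\top$. Comparing singular values gives $\|X-\mathcal P(X)\|\le\|E(X)\|$. The derivative of the cubic map in ExPen is the self-adjoint operator
$$
J_X(G)=G\big(\tfrac32I_p-\tfrac12X^\top X\big)-X\Phi(X^\top G).
$$
For $Y\in\mathcal S_{n,p}$, the operator $J_Y$ is the orthogonal projection onto the tangent space $\mathcal T_Y$. For $Z\in\mathcal T_Y$,
$$
\operatorname{grad}f(Y)=J_Y(\nabla f(Y)),\qquad
\langle Z,\operatorname{hess}f(Y)[Z]\rangle=\big\langle Z,\nabla^2f(Y)[Z]-Z\Phi(Y^\top\nabla f(Y))\big\rangle .
$$
The skew-symmetric matrix $S=ZY^\top-YZ^\top-Y(Y^\top Z)Y^\top$ satisfies
$$
SY=Z,\qquad \|S\|\le\sqrt2\,\|Z\|. \tag{1.3}
$$
For a self-adjoint operator $H$, let $\lambda_-(H)=\max\{0,-\lambda_{\min}(H)\}$. Finally, we fix $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, and $0\le\zeta'\le2$.

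### 1.4 Organization

Section 2 constructs GExPen. Section 3 proves its exactness, the extensions and the obstructions. Section 4 derives the complexity bounds, and Section 5 concludes.

## 2 Preliminaries

We first fix the terminology and an optional assumption. We then build the two ingredients of GExPen and assemble them.

### 2.1 Definitions and assumptions

A feasible point $Y$ is a *first-order stationary point* of OCP if $\operatorname{grad}f(Y)=0$. It is a *second-order stationary point* if also $\operatorname{hess}f(Y)\succeq0$. For unconstrained problems, the Euclidean gradient and Hessian are used instead.

**Assumption 2.1 (smoothness of order $k$).** The function $f$ is $C^k$ near $\mathcal B$, and $\mathrm D^jf$ is $\beta$-Lipschitz on $\mathcal B$ for $1\le j\le k$.

For $k=1$, this follows from Assumption 1.1.

### 2.2 The inner mapping

We truncate the cubic map in ExPen. Fix an odd, compactly supported $\omega\in C^\infty(\mathbb R)$ with $|\omega|\le1$, $|\omega'|\le2$, and $\omega(s)=(3s-s^3)/2$ for $|s|\le\sqrt2$. For $X=U\Sigma V^\top$, define
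$$
\mathcal A(X)=U\omega(\Sigma)V^\top\in\mathcal B .
$$
Then $\mathcal A(X)=X(\tfrac32I_p-\tfrac12X^\top X)$ whenever $\|X\|_2\le\sqrt2$.

**Lemma 2.2.** The map $\mathcal A$ is $C^\infty$, with $\|\mathrm D\mathcal A\|\le2$ and $\|\mathrm D^k\mathcal A\|\le C_k$ for $k\ge1$.

*Proof.* Let $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Since $\omega$ is odd, $\omega(\tilde X)=\widetilde{\mathcal A(X)}$. It therefore suffices to treat $\omega$ on symmetric matrices. If $H$ and $H'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,v_j)$, then
$$
\|\omega(H)-\omega(H')\|^2=\sum_{i,j}\big(\omega(\lambda_i)-\omega(\mu_j)\big)^2\langle u_i,v_j\rangle^2\le4\|H-H'\|^2 .
$$
Next, $\omega(H)=\int\hat\omega(\xi)e^{\mathrm i\xi H}\,d\xi$ with $\hat\omega$ rapidly decreasing. By Duhamel's formula, the $k$-th derivative of $H\mapsto e^{\mathrm i\xi H}$ has norm at most $|\xi|^k$. Differentiating under the integral finishes the proof. ∎

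The next lemma is the estimate (1.1) of [19], in a form that allows a variable penalty weight. Its proof follows theirs.

**Lemma 2.3.** Let $E=E(X)$ satisfy $\|E\|\le1/6$, and let $Y=\mathcal P(X)$ and $G=\nabla f(\mathcal A(X))$. Then $\|\mathcal A(X)-Y\|\le\frac12\|E\|^2$. Moreover, for every $\beta'\ge\beta$,
$$
\|J_X(G)+\beta'XE\|\ge\tfrac12\|\operatorname{grad}f(Y)\|+\tfrac\beta4\|E\|.
$$

*Proof.* Each singular value $s$ of $X$ has $s^2\in[5/6,7/6]$. Hence
$$
|1-\omega(s)|=\tfrac12(s+2)(s-1)^2\le\tfrac12(s^2-1)^2,
$$
which gives the first claim.

A direct computation gives $J_X(XE)=-\frac32XE^2$, so $|\langle J_X(G),XE\rangle|\le2M_1\|E\|^2$. Also $\|XE\|^2\ge\frac56\|E\|^2$ and $4M_1\le\beta'/3$. Therefore
$$
\|J_X(G)+\beta'XE\|^2\ge\|J_X(G)\|^2+\tfrac12\beta'^2\|E\|^2\ge\tfrac14\big(\|J_X(G)\|+\beta\|E\|\big)^2 .
$$
Finally, $\|J_X(G)-J_Y(G)\|\le(\frac32+\|X\|_2)M_1\|E\|\le\frac\beta4\|E\|$ and $\|G-\nabla f(Y)\|\le\frac\beta{12}\|E\|$. Thus $\|J_X(G)\|\ge\|\operatorname{grad}f(Y)\|-\frac\beta3\|E\|$, and the second claim follows. ∎

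### 2.3 The phase function

This subsection contains the main construction. For most values of $t$, the weight of the infeasibility increases with $t$, so points far from the manifold have a positive $t$-derivative. To keep the weight bounded, we reset it periodically. During each reset, a second term pulls $x$ toward a feasible point $x_0$. Away from $x_0$ this pull gives a large $x$-derivative, and near $x_0$ the weight has no effect.

Let $\mathbb E$ be a Euclidean space and $x_0\in\mathbb E$. Let $R,K\ge1$ and $0<\rho\le1/(250K)$. Write $d=\|x-x_0\|$, and let $\chi:\mathbb E\to[0,1]$ be a $C^1$ function such that
$$
\|\nabla\chi\|\le K,\qquad \chi(x)=0\ \text{ if }d\le\rho,\qquad\chi(x)=1\ \text{ if }d\ge R. \tag{2.1}
$$
Set $T=6R$, $B=121KT$ and $\tau=t/T$. Let $a$ and $b$ be the $12$-periodic functions given on $[1,13)$ by
$$
\begin{aligned}
a(\tau)&=(\tau+8)\big(1-\zeta(\tau-2)\big)+(\tau-4)\,\zeta(\tau-4),\\
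b(\tau)&=(B+1)\,\zeta(\tau-1)-B\,\zeta(\tau-3)-\zeta(\tau-4).
\end{aligned}
$$
Both are $C^\infty$, with $0\le a\le11$ and $b\ge0$. The following table records their behavior.

| $\tau$ mod 12 | $[1,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,13]$ |
|---|---|---|---|---|---|
| weight $a$ | $a'=1$ | reset to $0$ | $a=0$ | $a'\ge0$ | $a'=1$ |
| pull $b$ | $b'\ge0$ | $b=B+1$ | $b\ge1,\ b'\ge-2B$ | $b'\ge-2$ | $b=0$ |

Define further
$$
r_0(x)=\int_0^d\zeta\big(\tfrac{2s}\rho-1\big)\Big(1-\zeta\big(\tfrac sR-2\big)\Big)ds,\qquad
r_\infty(x)=\int_0^d\zeta\big(\tfrac sR-1\big)ds,
$$
$$
w(t)=T\Big[\tfrac{48}\pi\big(1-\cos\tfrac{\pi\tau}6\big)+2\log\cosh\tau\Big].
$$
The function $w$ is coercive and nonnegative, and it vanishes only at $t=0$. Its derivative is $w'(t)=8\sin\frac{\pi\tau}6+2\tanh\tau$. Hence
$$
w'\ge-10\ \text{ everywhere},\qquad w'\ge2\ \text{ if }\tau\in[1,5]\bmod12. \tag{2.2}
$$
Let $\Theta=\{t:w'(t)=0\}$ and $\Theta_+=\{t\in\Theta:w''(t)>0\}$. On $\Theta$ we have $|\sin\frac{\pi\tau}6|\le\frac14$, so $T|w''|\ge\frac{4\pi}3\cdot\frac{\sqrt{15}}4-2>0$. Thus $\Theta$ is discrete, and $\Theta_+$ is the set of local minimizers of $w$.

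The *phase function* is
$$
W(x,t)=11T\,a(\tau)\chi(x)+b(\tau)r_0(x)+r_\infty(x)+w(t).
$$

**Proposition 2.4.** The function $W$ is nonnegative and coercive, and it has the following properties.

1. If $\|\nabla_xW(x,t)\|<1$ and $|\partial_tW(x,t)|<1$, then $\chi(x)<1$, and $W=11Ta\chi+w$ near $(x,t)$.
2. If $\chi=0$ near $x$ and $t\in\Theta$, then $W=w$ near $(x,t)$.
3. Let $k\ge1$, and suppose $\chi$ is $C^k$. Then $\|\mathrm D^kW\|/R$ is bounded in terms of $k$, $\rho$, $K$ and $\max_{j\le k}\sup\|\mathrm D^j\chi\|$ alone.

*Proof.* All four terms of $W$ are nonnegative, and $r_\infty(x)+w(t)$ is coercive. We have $0\le r_0\le\min\{d,T/2\}$ and
$$
\partial_tW=11a'(\tau)\chi(x)+b'(\tau)\,r_0(x)/T+w'(t).
$$
To prove (1), we exclude four cases. Throughout, $\tau$ is read modulo 12 and (2.2) is used.

*Case 1: $\tau\in[1,2]\cup[4,5]$.* Here $a'\ge0$ and $b'\ge-2$, so $\partial_tW\ge-1+2=1$.

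*Case 2: $\tau\in[2,4]$ and $d\le\rho$.* Here $\chi=0$ and $b'\ge-2B$. So $\partial_tW\ge2-2B\rho/T=2-242K\rho\ge1$.

*Case 3: $\tau\in[2,4]$ and $d>\rho$.* The table shows that $b\ge1+11TKa$. Consider derivatives in the direction $(x-x_0)/d$. Those of $r_0$ and $r_\infty$ are nonnegative. If $d\le2R$, that of $r_0$ equals 1, so that of $W$ is at least $b-11TKa\ge1$. If $d>2R$, then $\nabla\chi=0$ and that of $r_\infty$ equals 1. In both situations $\|\nabla_xW\|\ge1$.

*Case 4: $\tau\in(5,13)$ and $\chi(x)=1$.* Here $\partial_tW=11+w'\ge1$.

Only the case $\tau\in(5,13)$ and $\chi(x)<1$ remains. Then $b=0$ near $\tau$. Also $d<R$, so $r_\infty=0$ near $x$. This proves (1). The same argument proves (2), since $t\in\Theta$ forces $\tau\in(5,13)$ by (2.2).

For (3), note that $r_0$ and $r_\infty$ vanish for $d\le\rho/2$, and that $\|\mathrm D^jd\|\le C_jd^{1-j}$. So the derivatives of positive order of $r_0$, $r_\infty$ and $w$ are $O(1)$. Those of $11Ta\chi$ are $O(R)$. The derivative of $br_0$ of order $i$ in $t$ and order $j$ in $x$ is $T^{-i}b^{(i)}\mathrm D^jr_0$, where $b^{(i)}=O(R)$. This is $O(R)$ if $j\ge1$. It is also $O(R)$ if $j=0$, because then $i\ge1$ and $r_0\le T/2$. ∎

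### 2.4 The penalty function and its first-order oracle

Fix any $X_0\in\mathcal S_{n,p}$. With $q(X)=\|E(X)\|^2$, set
$$
\chi(X)=\zeta\big(48q(X)-\tfrac13\big),\qquad
\psi(X)=\tfrac14\int_0^{q(X)}\big(1-\zeta(36s-1)\big)\,ds .
$$
Then $\chi=0$ if $\|E\|\le1/12$, and $\chi=1$ if $\|E\|\ge1/6$. Also $\psi=q/4$ if $\|E\|\le1/6$, and $\psi$ is constant on $\{\|E\|\ge1/4\}$. Since $\nabla q=4XE$,
$$
\|\nabla\chi\|\le64\sqrt{7/6}\le70,\qquad\|\nabla\psi\|\le\tfrac14\sqrt{5/4}\le\tfrac13. \tag{2.3}
$$
Hence (2.1) holds with $x_0=X_0$, $K=70$, $\rho=1/17500$ and $R=3\sqrt p$. We complete the definition of GExPen by setting
$$
P(X,t)=\psi(X)+W(X,t).
$$

**Lemma 2.5.** The function $P$ is nonnegative and coercive, vanishes on $\mathcal S_{n,p}\times\{0\}$, and satisfies $\|\mathrm D^kP\|\le C_k\sqrt p$ for $k\ge1$. The function $h$ is coercive. Under Assumption 2.1, $\mathrm D^jh$ is globally $C_k\sqrt p\,\beta$-Lipschitz for $0\le j\le k$.

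*Proof.* Where $\|E\|\le1/4$, the map $E$ and its derivatives are bounded by absolute constants. So all derivatives of $\chi$ and $\psi$ have bounds depending only on their order. The claims on $P$ now follow from Proposition 2.4. The claims on $h$ follow from the boundedness of $f$ on $\mathcal B$, Lemma 2.2 and the chain rule. ∎

The gradient $\nabla_XP$ is a linear combination of $XE(X)$ and $X-X_0$. For $\|X\|_2\le\sqrt2$, computing $\nabla h$ therefore takes the same matrix products as computing $\nabla h_0$. The additional cost is $O(np)$ operations and a few scalar function evaluations. For larger $X$, one eigendecomposition of $X^\top X$ is also needed.

## 3 Properties of GExPen

This section proves global exactness. It then removes the dependence on the dimension, treats general constraints, and establishes the obstructions.

### 3.1 First-order relationship

The following theorem is our main result.

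**Theorem 3.1.** Inequality (1.2) holds for every $(X,t)\in\mathbb R^{n\times p}\times\mathbb R$. Moreover, if $\|\nabla h(X,t)\|<\beta/2$, then $\|E(X)\|<1/6$, and near $(X,t)$,
$$
h=h_0+\beta\,(11Ta\chi+w). \tag{3.1}
$$

*Proof.* The right side of (1.2) is at most $M_1/2+\beta/4\le\beta/2$. So we may assume that $\|\nabla h(X,t)\|<\beta/2$.

Write $h=g+\beta W$, where $g=f\circ\mathcal A+\beta\psi$ does not depend on $t$. By Lemma 2.2 and (2.3),
$$
\|\nabla g\|\le2M_1+\beta/3\le\beta/2 .
$$
Hence $\|\nabla_XW\|<1$ and $|\partial_tW|<1$ at $(X,t)$. Proposition 2.4(1) gives $\chi(X)<1$, so $\|E(X)\|<1/6$, and it also gives (3.1).

Since $\chi$ is a nondecreasing function of $q$ and $a\ge0$, differentiating (3.1) yields
$$
\nabla_Xh(X,t)=J_X\big(\nabla f(\mathcal A(X))\big)+\beta'XE(X)\qquad\text{for some }\beta'\ge\beta .
$$
Lemma 2.3 now gives (1.2). ∎

**Corollary 3.2.** Let $(X,t)\in\mathbb R^{n\times p}\times\mathbb R$.

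1. It is a first-order stationary point of $h$ if and only if $X$ is one of OCP and $t\in\Theta$.
2. It is a local minimizer of $h$ if and only if $X$ is one of OCP and $t\in\Theta_+$.
3. It is a global minimizer of $h$ if and only if $X$ is one of OCP and $t=0$. In particular, $\min h=f_*$.

*Proof.* By (1.2) and (3.1), every stationary point lies in $\mathcal S_{n,p}\times\Theta$. Near this set, $h(X,t)=h_0(X)+\beta w(t)$ by Proposition 2.4(2). Since $\nabla h_0=\operatorname{grad}f$ on $\mathcal S_{n,p}$, we obtain (1).

Near the manifold, Lemma 2.3 gives
$$
h_0(X)\ge f(\mathcal P(X))+\big(\tfrac\beta4-\tfrac{M_1}2\big)\|E(X)\|^2\ge f(\mathcal P(X)), \tag{3.2}
$$
with equality on the manifold. This proves (2).

Finally, $h$ is coercive, so it attains its minimum at a stationary point. There $h=f(X)+\beta w(t)$ with $X$ feasible. This proves (3). ∎

### 3.2 Removing the dependence on the dimension

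To remove the factor $\sqrt p$ in Lemma 2.5, we write a point of the manifold as a product of many orthogonal matrices applied to $X_0$. Each factor then has to move only a little.

Let $P_n$ be the penalty of Section 2.4 for $n\times n$ matrices, built at the point $I_n$. For $Q_1,\dots,Q_n\in\mathbb R^{n\times n}$ and $t_1,\dots,t_n\in\mathbb R$, set $u=\sqrt n\,(Q_i,t_i)_{i=1}^n$ and
$$
\Psi(u)=\mathcal A(Q_1)\cdots\mathcal A(Q_n)X_0\in\mathcal B,\qquad
\hat h(u)=f(\Psi(u))+\sqrt n\,\beta\sum_{i=1}^nP_n(Q_i,t_i).
$$
Derivatives of $\Psi$ and $\hat h$ are taken with respect to $u$. The feasible point associated with $u$ is
$$
Y(u)=\mathcal P(Q_1)\cdots\mathcal P(Q_n)X_0 .
$$
Let $u_0$ be the point with all $Q_i=I_n$ and all $t_i=0$.

**Theorem 3.3.** The function $\hat h$ is coercive, $\hat h(u_0)=f(X_0)$, and $\min\hat h=f_*$. For every $u$,
$$
\|\operatorname{grad}f(Y(u))\|\le9\,\|\nabla\hat h(u)\|. \tag{3.3}
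$$
Moreover, $\|\mathrm D\Psi\|\le2$. Under Assumption 2.1, $\mathrm D^j\hat h$ is globally $C_k\beta$-Lipschitz for $1\le j\le k$.

*Proof.* **Smoothness.** A unit direction in $u$ changes the matrices $Q_i$ by directions $Z_i$ with $\sum_i\|Z_i\|\le1$, by the Cauchy–Schwarz inequality. Every factor of $\Psi$ has spectral norm at most 1. So the product rule and Lemma 2.2 give $\|\mathrm D\Psi\|\le2$ and $\|\mathrm D^j\Psi\|\le C_j$.

The penalty term is a sum over separate blocks. By Lemma 2.5, its derivative of order $j\ge2$ has norm at most
$$
\sqrt n\,\beta\cdot n^{-j/2}\cdot C_j\sqrt n\le C_j\beta .
$$
The Lipschitz bounds follow by the chain rule.

**Error bound.** Let $\varepsilon=\|\nabla\hat h(u)\|$. If $\varepsilon\ge\beta/2$, then (3.3) follows from $M_1\le\beta/12$. So suppose $\varepsilon<\beta/2$, and let $\gamma=\sqrt n\,\beta$. Let $\nu_i$ be the norm of the gradient of $\hat h$ with respect to the unscaled block $(Q_i,t_i)$. Then $\sum_i\nu_i^2=n\varepsilon^2$, and in particular $\nu_i<\gamma/2$.

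Write $\Psi=\Psi_{<i}\,\mathcal A(Q_i)\,\Psi_{>i}$. As a function of block $i$, and up to a constant, $\hat h$ is GExPen with parameter $\gamma$ and objective $f_i(Z)=f(\Psi_{<i}Z\Psi_{>i})$. This objective satisfies Assumption 1.1 with the same $M_1$ and $M_2$. With $U_i=\mathcal P(Q_i)$, Theorem 3.1 gives $\|E(Q_i)\|<1/6$ and
$$
\nu_i\ge\tfrac12\|\operatorname{grad}f_i(U_i)\|+\tfrac\gamma4\|E(Q_i)\|.
$$
By Lemma 2.3,
$$
\delta:=\sum_i\|\mathcal A(Q_i)-U_i\|\le\frac8{\gamma^2}\sum_i\nu_i^2=\frac{8\varepsilon^2}{\beta^2}\le\frac{4\varepsilon}\beta. \tag{3.4}
$$

Write $Y=Y(u)=U_{<i}U_iU_{>i}$ in the same way, and let $G=\nabla f(Y)$. Telescoping gives $\|\Psi_{<i}-U_{<i}\|+\|\Psi_{>i}-U_{>i}\|\le\delta$. Hence $\nabla f_i(U_i)$ is within $(M_1+M_2)\delta$ of $G_i:=U_{<i}^\top GU_{>i}^\top$. Moreover,
$$
\|J_{U_i}(G_i)\|=\|\operatorname{skew}(G_iU_i^\top)\|=\|\operatorname{skew}(GY^\top)\|\ge\tfrac1{\sqrt2}\|\operatorname{grad}f(Y)\|.
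$$
The last step uses (1.3) and $\langle G,SY\rangle=\langle\operatorname{skew}(GY^\top),S\rangle$. Choosing $i$ with $\nu_i\le\varepsilon$, we obtain
$$
\|\operatorname{grad}f(Y)\|\le\sqrt2\,\big(2\nu_i+\tfrac{13}{12}\beta\delta\big)\le\tfrac{19\sqrt2}3\,\varepsilon\le9\varepsilon .
$$

**Optimal value.** Coercivity follows from Lemma 2.5. At a minimizer, (3.4) gives $\Psi=Y$, so $\min\hat h\ge f_*$. If all $Q_i$ are orthogonal and all $t_i=0$, then $\hat h=f(Q_1\cdots Q_nX_0)$. This gives both $\hat h(u_0)=f(X_0)$ and $\min\hat h\le f_*$. ∎

### 3.3 Second-order relationship

Both models also preserve second-order information.

**Theorem 3.4.** Suppose Assumption 2.1 holds with $k=2$. Then $(X,t)$ is a second-order stationary point of $h$ if and only if $X$ is one of OCP and $t\in\Theta_+$. Moreover, at every point,
$$
\begin{aligned}
\lambda_-\big(\operatorname{hess}f(\mathcal P(X))\big)&\le C\big(\|\nabla h(X,t)\|+\lambda_-(\nabla^2h(X,t))\big),\\
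\lambda_-\big(\operatorname{hess}f(Y(u))\big)&\le C\big(\|\nabla\hat h(u)\|+\lambda_-(\nabla^2\hat h(u))\big).
\end{aligned}
$$

*Proof.* Let $X$ be a first-order stationary point of OCP. The Hessian of $f\circ\mathcal P$ at $X$ is $J_X\circ\operatorname{hess}f(X)\circ J_X$. By (3.2), the Hessian of $h_0-f\circ\mathcal P$ at $X$ is positive semidefinite and vanishes on $\mathcal T_X$. Thus $\nabla^2h_0(X)\succeq0$ if and only if $\operatorname{hess}f(X)\succeq0$. Since $h=h_0+\beta w$ near its stationary points, the first claim follows.

We next prove the estimate for $\hat h$, in the notation of the previous proof. Since $\|\operatorname{hess}f\|\le M_1+M_2\le2\beta$, we may assume $\varepsilon<\beta/2$. Take a unit vector $Z\in\mathcal T_Y$, choose $S$ as in (1.3), and set $y(s)=e^{sS}Y$. Then
$$
(f\circ y)''(0)=\langle Z,\operatorname{hess}f(Y)[Z]\rangle+\langle\operatorname{grad}f(Y),S^2Y\rangle. \tag{3.5}
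$$

Let $S_i=U_{<i}^\top SU_{<i}$. Define $u(s)$ by replacing each $Q_i$ with $e^{sS_i/n}Q_i$. Then $\|u'(0)\|$ and $\|u''(0)\|$ are at most $C$. By (3.1), near $(Q_i,t_i)$ the penalty $P_n$ depends only on $q$ and $t$. It is therefore constant along this curve for small $s$. With $z(s)=\Psi(u(s))$, we get
$$
(f\circ z)''(0)=(\hat h\circ u)''(0)\ge-C\big(\varepsilon+\lambda_-(\nabla^2\hat h(u))\big). \tag{3.6}
$$

The two curves have the product forms
$$
z(s)=\Big(\prod_{i=1}^ne^{sS_i/n}\mathcal A(Q_i)\Big)X_0,\qquad y(s)=\Big(\prod_{i=1}^ne^{sS_i/n}U_i\Big)X_0 .
$$
Their $j$-th derivatives at $0$ are sums of $n^j$ products, each containing $j$ factors $S_i/n$. Telescoping each product gives $\|z^{(j)}(0)-y^{(j)}(0)\|\le\|S\|^j\delta$ for $j=0,1,2$. By (3.4),
$$
|(f\circ z)''(0)-(f\circ y)''(0)|\le C\beta\delta\le C\varepsilon .
$$
Combining this with (3.3), (3.5) and (3.6) proves the estimate.

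For $h$, use the same argument with $\varepsilon=\|\nabla h(X,t)\|$, $Y=\mathcal P(X)$ and the curve $(e^{sS}X,t)$. Then $z(s)=e^{sS}\mathcal A(X)$, and $\delta=\|\mathcal A(X)-Y\|\le4\varepsilon/\beta$ by Theorem 3.1 and Lemma 2.3. ∎

### 3.4 General constraints

Let $\mathcal M\subset\mathbb R^m$ be a nonempty compact $C^\infty$ submanifold without boundary. Let $c$ and $A$ be $C^\infty$ maps, defined near $\mathcal M$, such that for all $y\in\mathcal M$,
$$
c(y)=0,\qquad\ker\mathrm Dc(y)=\mathcal T_y,\qquad A(y)=y,\qquad\mathrm Dc(y)\,\mathrm DA(y)=0 .
$$
Thus $A$ is a constraint dissolving mapping in the sense of [20]. Such maps always exist: take $A$ to be the nearest-point projection and $c(x)=x-A(x)$. For given constraints $c$ with linearly independent gradients on $\mathcal M=c^{-1}(0)$, one may take $A(x)=x-\mathrm Dc(x)^\dagger c(x)$.

In the next theorem, $M_1$ and $M_2$ refer to a fixed ball centered at the origin that contains $\mathcal M$ in its interior.

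**Theorem 3.5.** There exist constants $\kappa,C_{\mathcal M}>0$, a compactly supported $C^\infty$ map $\mathcal A$, and a coercive $C^\infty$ function $P\ge0$ on $\mathbb R^{m+1}$, all independent of $f$, with the following properties.

1. Every derivative of $P$ of positive order is bounded. Near $\mathcal M$ we have $\mathcal A=A$, and near $\mathcal M\times\Theta$ we have $P=\frac12\|c\|^2+w$.
2. Let $\beta>0$ with $\beta\ge C_{\mathcal M}\max\{M_1,M_2\}$, and let $h=f\circ\mathcal A+\beta P$. Then $\min h=\min_{\mathcal M}f$. For every $(x,t)$ and every nearest point $y\in\mathcal M$ to $x$,
$$
\|\nabla h(x,t)\|\ge\kappa\big(\|\operatorname{grad}f(y)\|+\beta\min\{1,\|x-y\|\}\big).
$$

*Proof.* We first prove a local estimate, similar to those in [20]. Let $y\in\mathcal M$, and let $\mathcal N_y$ be the normal space. The matrix $\Pi=\mathrm DA(y)^\top$ is a projection with kernel $\mathcal N_y$, and $\|\Pi\nabla f(y)\|\ge\|\operatorname{grad}f(y)\|$. The matrix $H=\mathrm Dc(y)^\top\mathrm Dc(y)$ maps $\mathcal N_y$ bijectively onto itself. For $x=y+v$ with small $v\in\mathcal N_y$, and for $\beta'\ge\beta$,
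$$
\nabla(f\circ A)(x)+\beta'\mathrm Dc(x)^\top c(x)=\Pi\nabla f(y)+\beta'Hv+O\big((M_1+M_2)\|v\|+\beta'\|v\|^2\big). \tag{3.7}
$$
The two leading terms lie in the range and in the kernel of $\Pi$. By compactness, their sum has norm at least $2\kappa(\|\operatorname{grad}f(y)\|+\beta'\|v\|)$ for some $\kappa\in(0,1/4]$.

Choose a thin closed tubular neighborhood $\mathcal U$ that $A$ maps into the fixed ball, and take $C_{\mathcal M}\ge1$ large. Then the left side of (3.7) has norm at least $\kappa(\|\operatorname{grad}f(y)\|+\beta\|v\|)$ on $\mathcal U$. Taking $f=0$ shows that $c\ne0$ on $\mathcal U\setminus\mathcal M$.

Let $q=\|c\|^2$. Choose $\eta>0$ such that $q>4\eta$ on $\partial\mathcal U$, and $\|\mathrm Dc^\top c\|\le1/3$ on $\mathcal U\cap\{q\le3\eta\}$. On $\mathcal U$, set
$$
\chi=\zeta\big(\tfrac q\eta-1\big),\qquad\psi=\tfrac12\int_0^q\Big(1-\zeta\big(\tfrac s\eta-2\big)\Big)ds,\qquad\mathcal A=\Big(1-\zeta\big(\tfrac q\eta-3\big)\Big)A,
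$$
and extend all three by constants. Condition (2.1) holds for any $x_0\in\mathcal M$ and suitable $K,\rho,R$. Set $P=\psi+W$. Property (1) follows from Proposition 2.4.

Enlarge $C_{\mathcal M}$ so that $\|\nabla(f\circ\mathcal A)\|\le\beta/6$. The inequality in (2) is trivial if $\|\nabla h\|\ge\beta/2$. Otherwise Proposition 2.4(1) applies, as in the proof of Theorem 3.1. It shows that $x\in\mathcal U$ and $q(x)<2\eta$, and that $\nabla_xh$ is the left side of (3.7) for some $\beta'\ge\beta$. The local estimate gives the inequality. The optimal value follows as in Corollary 3.2. ∎

The phase function does not need a manifold. The next result applies to any differentiable penalty function that is exact on a compact regular sublevel set, including penalty functions for inequality constraints.

**Proposition 3.6.** Let $g$ be $C^k$ on an open subset of $\mathbb R^m$, where $k\ge1$. Suppose $\mathcal L=\{g\le\ell\}$ is nonempty and compact, and $\nabla g\ne0$ on $\{g=\ell\}$. Then there are $\varepsilon_0,\beta>0$ and a coercive $C^k$ function $h$ on $\mathbb R^{m+1}$, with bounded derivatives of orders $1,\dots,k$, such that:

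1. If $\|\nabla h(x,t)\|<\varepsilon_0$, then $x\in\mathcal L$ and $h=g+\beta w$ near $(x,t)$.
2. The stationary points of $h$ are exactly the pairs with $x\in\mathcal L$, $\nabla g(x)=0$ and $t\in\Theta$.

*Proof.* Choose $\eta,\varepsilon_0>0$ with $\|\nabla g\|\ge\varepsilon_0$ on $\{\ell-3\eta\le g\le\ell\}$. A minimizer of $g$ is stationary, so some $x_0$ has $g(x_0)<\ell-3\eta$. Let $\theta$ be smooth, with $\theta(s)=s$ for $s\le\ell-2\eta$ and $\theta$ constant for $s\ge\ell-\eta$.

Set $\tilde g=\theta\circ g$ and $\chi=\zeta(3+(g-\ell)/\eta)$, both extended by constants outside $\mathcal L$. Define $h=\tilde g+\beta W$, where $\beta=2\max\{\varepsilon_0,\sup\|\nabla\tilde g\|\}$.

Suppose $\|\nabla h(x,t)\|<\varepsilon_0$. By Proposition 2.4(1), $g(x)<\ell-2\eta$ and $\nabla_xh=\mu\nabla g(x)$ for some $\mu\ge1$. Hence $\|\nabla g(x)\|<\varepsilon_0$. So $g(x)<\ell-3\eta$, and $\chi=0$ near $x$. This proves (1). Together with Proposition 2.4(2), it gives (2). ∎

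### 3.5 Obstructions to simpler models

We first show that an extra variable is needed, even for $f=0$. The proof is the classical no-retraction argument; compare [5].

**Proposition 3.7.** There is no function $g:\mathbb R^{n\times p}\to[0,\infty)$ with a Lipschitz gradient that vanishes on $\mathcal S_{n,p}$ and satisfies $\|\nabla g\|\ge\kappa\min\{1,\|E\|\}$ for some $\kappa>0$.

*Proof.* Let $\nabla g$ be $\Lambda$-Lipschitz. Then $g\le\frac\Lambda2\|E\|^2$ and $\|\nabla g\|^2\le2\Lambda g$. The map $\Gamma(X)=X-\nabla g(X)/\Lambda$ fixes every point of $\mathcal S_{n,p}$ and satisfies
$$
g\circ\Gamma\le g-\tfrac{\kappa^2}{2\Lambda}\min\{1,2g/\Lambda\}.
$$
Hence $g\circ\Gamma^j\to0$ uniformly on $\mathcal B$, and so does $E\circ\Gamma^j$. For large $j$, the map $-\mathcal P\circ\Gamma^j:\mathcal B\to\mathcal S_{n,p}$ is continuous and has no fixed point. This contradicts Brouwer's theorem. ∎

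The second obstruction allows any number of variables. It concerns maps definable in an o-minimal expansion of the real field [8]. These include all semialgebraic maps, and all maps built from them with the real exponential and logarithm.

We use three standard facts from [8]. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable function on a half-line is eventually $C^1$, with a definable derivative, and has a limit in $[-\infty,\infty]$.

**Theorem 3.8.** Let $A:\mathbb R^N\to\mathbb R^{n\times p}$ and $P:\mathbb R^N\to\mathbb R$ be $C^1$ and definable. For a matrix $G$, set $h_G=\langle G,A\rangle+P$. There is no $\mu>0$ for which both of the following hold.

(a) The function $h_G$ is bounded below whenever $\|G\|\le\mu$.

(b) If $\|G_j\|\le\mu$ and $\nabla h_{G_j}(u_j)\to0$, then the points $Y_j=A(u_j)$ satisfy $E(Y_j)\to0$ and $J_{Y_j}(G_j)\to0$.

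These conditions ask for exactness only on small linear objectives. By Theorem 3.1, GExPen satisfies both with $\beta=1$ and $\mu=1/12$.

*Proof.* Suppose (a) and (b) hold. Fix $\delta>0$, and let $\nu(u)=\delta u/\sqrt{1+\|u\|^2}$.

**Step 1.** Let $\mathcal Z$ be the set of $u$ such that
$$
s\nabla h_G(u)+\nu(u)=0\quad\text{for some }s\in[0,1]\text{ and }\|G\|\le\mu/2. \tag{3.8}
$$
We claim that $\mathcal Z$ is bounded. Otherwise there is a definable curve $(u(\lambda),s(\lambda),G(\lambda))$ of solutions, $C^1$ for large $\lambda$, with $\|u(\lambda)\|=\lambda$.

Choose finitely many matrices $G_i$ of norm at most $\mu$ whose convex hull contains the ball of radius $\mu/2$. Each function $\phi_i(\lambda)=h_{G_i}(u(\lambda))$ is definable and bounded below. So $\phi_i'$ has a limit in $[0,\infty]$. Taking the inner product of (3.8) with $u'(\lambda)$ gives
$$
0\ge\min\big\{0,\min_i\phi_i'(\lambda)\big\}+\frac{\delta\lambda}{\sqrt{1+\lambda^2}} .
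$$
The right side tends to $\delta$, a contradiction.

**Step 2.** Let $O$ be an open ball centered at the origin that contains $\mathcal Z$. For a continuous map $V:\mathbb R^{n\times p}\to\{\|G\|\le\mu/2\}$, define
$$
F_V(u)=\mathrm DA(u)^*V(A(u))+\nabla P(u)+\nu(u).
$$
By Step 1, the linear homotopy from $\nu$ to $F_V$ has no zero on $\partial O$. So the Brouwer degree $\deg(F_V,O)$ equals 1, and $F_V$ has a zero.

At any zero $u$, set $Y=A(u)$ and $G=V(Y)$. Then $\|\nabla h_G(u)\|\le\delta$. By (b),
$$
\|E(Y)\|+\|J_Y(V(Y))\|\le\epsilon(\delta), \tag{3.9}
$$
where $\epsilon(\delta)\to0$ as $\delta\to0$, uniformly in $V$.

**Step 3.** If $p\ge2$, take $V(Y)=YS$ on $\mathcal S_{n,p}$, with $S$ small, nonzero and skew-symmetric. If $p=1$ and $n$ is even, take $V(Y)=SY$, with $S$ small, invertible and skew-symmetric. Extend $V$ continuously with norm at most $\mu/2$. In both cases $V$ is tangent and nowhere zero on the manifold. This contradicts (3.9) for small $\delta$.

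**Step 4.** It remains to treat $p=1$ with $n\ge3$ odd. For a unit vector $e$, let $V_e\equiv\frac\mu2e$ and $O_e=\{u\in O:\langle A(u),e\rangle>0\}$. Let $S$ be skew-symmetric, zero on $e$ and isometric on $e^\perp$. The fields
$$
V^\vartheta(Y)=\tfrac\mu2\Big(e\cos\vartheta+\frac{SY}{\max\{1,\|Y\|\}}\sin\vartheta\Big),\qquad0\le\vartheta\le\pi,
$$
join $V_e$ to $V_{-e}$. On the equator $\{Y\in\mathcal S_{n,1}:\langle Y,e\rangle=0\}$, they are tangent and have norm $\mu/2$. By (3.9) and compactness, for small $\delta$ no map $F_{V^\vartheta}$ vanishes on $\partial O_{\pm e}$, whatever $e$, $S$ and $\vartheta$ are.

We now use homotopy invariance twice. First move $e$ to $-e$ along the sphere, and then vary $\vartheta$. This gives
$$
\deg(F_{V_e},O_e)=\deg(F_{V_{-e}},O_{-e})=\deg(F_{V_e},O_{-e}).
$$
By additivity, $1=\deg(F_{V_e},O)=2\deg(F_{V_e},O_e)$, which is impossible. ∎

## 4 Application

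We now transfer complexity bounds to OCP. We consider two types of oracle for a function $F$. An *exact oracle of order $j$* returns the derivatives of $F$ of orders $0,\dots,j$. A *stochastic oracle with noise $\sigma$* returns an unbiased estimate of $\nabla F$ whose error has $\alpha$-th moment at most $\sigma^\alpha$, for a fixed $\alpha>1$.

**Theorem 4.1.** Fix $k\ge1$ and an oracle type, with $j\le k$ in the exact case. Consider functions $F$ on Euclidean spaces whose derivatives of orders $1,\dots,k$ are $\Lambda$-Lipschitz. Suppose an algorithm, started where $F\le\inf F+\Delta$, returns a point $u$ with $\mathbb E\|\nabla F(u)\|\le\varepsilon$ after at most $N(\Lambda,\Delta,\sigma,\varepsilon)$ oracle calls, for every such $F$.

Let Assumption 2.1 hold, and let $f(X_0)-f_*\le\Delta$. Applied to $\hat h$ from $u_0$, the algorithm yields a point $Y\in\mathcal S_{n,p}$ with $\mathbb E\|\operatorname{grad}f(Y)\|\le\varepsilon$ after at most
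$$
N(C_k\beta,\ \Delta,\ 2\sigma,\ \varepsilon/9)
$$
calls to an oracle of the same type for $f$. Applied to $h$ from $(X_0,0)$, it does so after at most $N(C_k\sqrt p\,\beta,\Delta,2\sigma,\varepsilon/2)$ calls.

*Proof.* By the chain rule, one exact call for $f$ at $\Psi(u)$ gives one exact call for $\hat h$ at $u$. If $G$ is an unbiased estimate of $\nabla f(\Psi(u))$, then $\mathrm D\Psi(u)^*G$ plus the gradient of the penalty term is an unbiased estimate of $\nabla\hat h(u)$. Its error is at most twice that of $G$, since $\|\mathrm D\Psi\|\le2$.

Theorem 3.3 supplies the Lipschitz constants and the initial gap. Applying (3.3) to the output proves the first claim. For $h$, use Lemmas 2.2 and 2.5, Corollary 3.2 and (1.2) in the same way. ∎

The following table lists some known unconstrained bounds, by their leading terms as $\varepsilon\to0$. By Theorem 4.1, each holds for OCP with $\Lambda$ replaced by $\beta$, and with no further dependence on $n$ or $p$.

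| Method | Setting | Oracle calls |
|---|---|---|
| Restarted accelerated gradient [14, Theorem 1] | $k=2$, exact gradients | $O(\Delta\Lambda^{3/4}\varepsilon^{-7/4})$ |
| Regularized Taylor method [4] | exact oracle of order $k$ | $O_k(\Delta\Lambda^{1/k}\varepsilon^{-(k+1)/k})$ |
| Stochastic gradient descent [9] | $k=1$, $\alpha=2$ | $O(\Delta\Lambda\sigma^2\varepsilon^{-4})$ |
| Normalized momentum method [15] | $k=1$, $1<\alpha\le2$ | $O\big(\Delta\Lambda\sigma^{\frac\alpha{\alpha-1}}\varepsilon^{-\frac{3\alpha-2}{\alpha-1}}\big)$ |

The first bound has no logarithmic factor, unlike the accelerated Riemannian bound in [6]. The last two allow unbounded noise and use no step-size safeguard. In every case, projection is needed only once, at the output.

**Remark 4.2.** The estimates in Theorems 3.1, 3.3 and 3.4 hold at every point. So high-probability and second-order guarantees transfer in the same way. Any starting point may be used, with the corresponding initial gap. Both models are affine in $f$, so an average of objectives gives the average of their models. This preserves finite-sum and distributed structure. Theorem 3.5 gives the first-order transfer on every compact manifold, with constants depending on the manifold.

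## 5 Conclusion

The infeasible stationary points of a smooth exact penalty function can be removed with one extra scalar variable. The resulting model satisfies the error bound of Xiao and Liu on the whole space, with the infeasibility truncated at one. Its product version reduces optimization over the Stiefel manifold to unconstrained optimization with absolute constants. Neither the original variables nor semialgebraic formulas suffice for this.

These are results on exactness and oracle complexity. The absolute smoothness constants are large and have not been optimized, the product model has $n^3+n$ variables, and we make no claim about practical speed. It remains open whether absolute constants can be achieved with $O(np)$ variables.
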